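# The minimal release that rescues a harvested population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number of individuals whose release restores a collapsed population. The dynamics is a Kolmogorov–Petrovsky–Piskunov equation with quasi-constant-yield harvesting, a stable remnant state and no-flux boundary conditions. Releases may be distributed arbitrarily in space and time. For a homogeneous convex habitat and a quota slightly below the maximum sustainable yield, we prove that the threshold of the logistic ordinary differential equation (ODE) is *exact* for the partial differential equation (PDE): every smaller release ends in collapse. How close the quota must be depends only on the dimension, and not on the habitat or the diffusion coefficient. In dimension at least two and for small diffusion, the ODE prediction fails by an unbounded factor near three quarters of the maximum sustainable yield. Above this second critical quota, we determine the minimal release up to logarithmic factors, for continuous positive coefficients and locally sustainable quotas. For constant coefficients we do the same at that quota and slightly below it, where the release scales like the surface of the critical nucleus rather than its volume.

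## 1. Introduction

A population exploited under a fixed quota need not recover once it has been depleted. The simplest model of this effect is

$$\frac{dU}{dt}=U(\mu-\nu U)-\delta. \tag{1.1}$$

When the quota $\delta$ is below the maximum sustainable yield $\delta^*=\mu^2/4\nu$, there are two equilibria $\theta<p$, and recovery occurs exactly when $U>\theta$. For a habitat $\Omega$, Eq. (1.1) thus advises a manager to bring the population just above $\theta|\Omega|$.

The spatial counterpart of (1.1) is the **Kolmogorov–Petrovsky–Piskunov harvesting (KPPH)** model of Roques and Chekroun [RC07], in which harvesting is abandoned at very low density. Chekroun and Liu [CL20] considered the rescue of such a population by individuals taken from a reserve. They inferred a critical fraction of the reserve from a one-mode Galerkin truncation, which is an ODE of type (1.1). On an interval, they observed numerically that this fraction separates survival from extinction for the PDE. They also pointed out that more and more modes become unstable as the diffusion coefficient $D$ decreases.

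This raises two questions. How many individuals does a rescue require, when all strategies are allowed? And when does the ODE give that number? For a concave growth law, Jensen's inequality favors uniform releases; see [NT20]. The KPPH law is not concave, because an empty region pays no quota. A manager may therefore concentrate the release, let the population grow, and push it into the rest of the habitat with later releases.

Several related problems have been studied for bistable equations. Sharp thresholds along monotone families of initial data are known [Zl06, DM10], and fragmenting the data can favor invasion [AHR23, ADHR26]. Optimality conditions for data of least mass are derived in [Na23]. Release schedules have been optimized for ODEs [APSV19, NNV26] and among traveling profiles [BCS22]. Closest to our first result, Duprez, Hélie, Privat and Vauchelet [DHPV21] consider a single release with a terminal cost. They show that a small uniform release is a local minimizer which need not be global, and they leave open when it is global. We are not aware of an earlier exact solution over all space-time releases that is uniform in $D$, nor of the scaling laws below.

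We obtain three results, all under the standing hypothesis (H) of Sec. 2.3.

- For a homogeneous convex habitat and $\delta$ close to $\delta^*$, the ODE threshold is exact for every $D>0$, however many modes are unstable (Theorem 3.1).
- For $d\ge2$ and $D\to0$, the cost of a rescue vanishes if and only if the quota nowhere exceeds a value close to $\frac34\delta^*(x)$. Above this value the cost grows linearly, up to logarithms, and remains at first far below the ODE prediction (Theorem 3.2).
- For $d\ge2$, constant coefficients and small $D$, we also find the cost up to logarithms at this value and slightly below it (Theorem 3.3).

The lower bounds come from testing the equation against a *price*, that is, a function with values in $[0,1]$ generated by the solution itself. The upper bounds come from releasing the population on thin walls around holes of many sizes.

Section 2 formulates the problem and Sec. 3 states the results. The proofs occupy Appendices A–D.

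## 2. Minimal rescue of harvested population

### 2.1. The KPP model with harvesting and release terms

Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth. We consider

$$\begin{cases}\partial_t y=D\Delta y+f(x,y)+u(t,x)&\text{in }(0,\infty)\times\Omega,\\ \partial_{\boldsymbol n}y=0&\text{on }(0,\infty)\times\partial\Omega,\\ y(0,\cdot)=y_0\ge0,\end{cases} \tag{2.1}$$

where $y_0$ is bounded and

$$f(x,y)=\mu(x)y-\nu(x)y^2-\delta(x)\rho_\epsilon(y).$$

The coefficients are bounded, with $\inf\nu>0$ and $\delta\ge0$. The function $\rho_\epsilon$ is Lipschitz and nondecreasing. It equals $0$ on $(-\infty,0]$ and $1$ on $[\epsilon,\infty)$.

For $u=0$, the solution starting from a large constant decreases to the maximal steady state, denoted by $p_D$. By comparison, $p_D$ attracts uniformly every bounded datum above it.

### 2.2. The rescue problem

A *release* is a bounded function $u\ge0$ that vanishes for large $t$. It is *successful* if $y(t)\to p_D$ uniformly. The minimal release is

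$$M(y_0)=\inf\Big\{\int_0^\infty\!\!\int_\Omega u\,dx\,dt\;:\;u\text{ is successful}\Big\}.$$

In [CL20], the control is restricted in size, shape and duration, and a higher quota applies during the operation. By comparison, these restrictions can only raise the cost. Our lower bounds thus apply to that protocol as well, with $\delta$ the quota in force after the operation.

A *pulse* is the instantaneous addition of a bounded function $U\ge0$, at cost $\int_\Omega U$.

**Lemma 2.1.** *Allowing finitely many pulses does not change $M(y_0)$.*

*Proof.* In a successful strategy, replace each pulse $U$ by the release $U/h$ during a time $h$. Fix $\kappa>0$. By continuous dependence in $L^2$ and parabolic smoothing, the new solution satisfies $y(T)\ge p_D-\kappa$ if $T$ is large and then $h$ is small. A uniform release at rate $C\kappa$ on $[T,T+1]$ makes $p_D-\kappa+\kappa(t-T)$ a subsolution. Hence $y(T+1)\ge p_D$, at an extra cost $O(\kappa)$. ∎

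### 2.3. The logistic ODE and its two critical quotas

Set $\delta^*=\mu^2/4\nu$, and let $\theta(x)<p(x)$ be the roots of $\mu y-\nu y^2=\delta$. Our standing hypothesis is the following.

**(H)** *The functions $\mu,\nu,\delta$ are continuous and positive on $\overline\Omega$, with $\delta<\delta^*$ and $\epsilon\le\theta/10$. For each $x$ there is a zero $r(x)\in[0,\epsilon)$ of $f(x,\cdot)$ such that*

$$f(x,y)>0\ \text{ on }(0,r),\qquad f(x,y)\le-\tfrac\mu2(y-r)\ \text{ on }[r,\epsilon]. \tag{2.2}$$

Thus $f(x,\cdot)$ is bistable on $[r,p]$, and the *remnant state* $r$ is continuous in $x$. For constant coefficients, $p_D=p$. In that case also $M(0)=M(r)$, since an arbitrarily small uniform population tends to $r$.

**Remark 2.1.** For the usual harvesting functions, (2.2) follows from the rest of (H), which gives $\delta=\nu\theta p\ge5\mu\epsilon$. This is immediate for the linear ramp, with $r=0$. The choice in [CL20] is $\rho_\epsilon(y)=\sin^2(\pi y/2\epsilon)$ on $[0,\epsilon]$. Then $f\le-\frac32\mu\epsilon$ on $[\epsilon/2,\epsilon]$. On $[0,\epsilon/2]$ the function $f$ is concave and $y\rho_\epsilon'\ge\frac\pi2\rho_\epsilon$, which gives $\partial_yf(r)\le-\mu/2$.

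The direction of planar fronts is determined by the *imbalance*

$$\eta(x)=-\int_{r(x)}^{p(x)}f(x,y)\,dy.$$

The populated state advances if $\eta<0$ and retreats if $\eta>0$ [FM77].

Let $\eta^0=p^2(3\mu-4\nu p)/6$. Then $\eta=\eta^0-\delta\int_0^\epsilon(1-\rho_\epsilon)+\int_0^rf$, and $0\le f\le\delta(1-\rho_\epsilon)$ on $[0,r]$. Therefore

$$\eta^0-\delta\epsilon\le\eta\le\eta^0. \tag{2.3}$$

The function $\eta^0$ vanishes at $\delta=\frac34\delta^*$, and $\partial_\delta\eta^0=p\ge\mu/2\nu$. It follows that

$$\eta\le0\ \text{ if }\ \delta\le\tfrac34\delta^*,\qquad \eta>0\ \text{ if }\ \delta\ge\tfrac34\delta^*+\tfrac12\mu\epsilon. \tag{2.4}$$

## 3. Minimal release versus its ODE prediction

### 3.1. Exactness of the ODE threshold at the edge of extinction

For constant coefficients the first eigenmode is constant. The threshold of the one-mode truncation of [CL20] is then a total population of $\theta|\Omega|$.

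**Theorem 3.1.** *For every $d\ge1$ there is $\kappa_d\in(0,1)$ with the following property. Assume that $\Omega$ is convex, that $\mu,\nu,\delta$ are constants satisfying* (H), *and that $\delta\ge(1-\kappa_d)\delta^*$. Let $D>0$ be arbitrary and let $y_0\ge r$.*

**Population extinction.** *If a release $u$ satisfies*

$$\int_\Omega y_0+\int_0^\infty\!\!\int_\Omega u<\theta|\Omega|, \tag{3.1}$$

*then $y(t)\to r$ uniformly.*

**Minimal release.** *If moreover $y_0\le\theta$, then*

$$M(y_0)=\int_\Omega(\theta-y_0)\,dx.$$

Thus no spatial pattern, schedule or moving front improves on a single pulse that lifts the density to just above $\theta$. The proof, in Appendix B, constructs a functional that never increases by more than the number of individuals released.

### 3.2. Large heterogeneous habitats

Small $D$ corresponds to a habitat that is large compared with the dispersal length.

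**Theorem 3.2.** *Assume* (H) *and $d\ge2$. The constants $C$ below depend only on $\Omega$, $\mu$ and $\nu$.*

**Onset of the cost.** *One has*

$$\liminf_{D\to0}M(0)\ge\frac1{2\max\delta^*}\int_\Omega\eta_+\,dx, \tag{3.2}$$

$$\limsup_{D\to0}M(0)\le\int_\Omega\min\Big\{\theta-r,\ C\eta_+\log^3\Big(2+\frac1{\eta_+}\Big)\Big\}\,dx, \tag{3.3}$$

*where the last integrand is zero if $\eta\le0$. In particular, $M(0)\to0$ if and only if $\eta\le0$ throughout $\Omega$.*

**Approach to the ODE value.** *With $\gamma=\max(\delta^*-\delta)$,*

$$\liminf_{D\to0}M(0)\ge\int_\Omega(\theta-r)\,dx-C\gamma^{1/3}. \tag{3.4}$$

By (2.4), a rescue becomes costly at three quarters of the local maximum sustainable yield, up to $O(\epsilon)$. Beyond this quota all planar fronts retreat, so one might expect a fixed fraction of the habitat to need restocking. Estimate (3.3) shows that this is false. The ODE overestimates the cost by a factor $\eta^{-1+o(1)}$ as $\eta\downarrow0$.

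### 3.3. The cost of starting an invasion

**Theorem 3.3.** *Let $d\ge2$, and let $\mu,\nu,\delta$ be constants satisfying* (H). *There are $c,C,\eta_0>0$, depending only on $\Omega,\mu,\nu$, such that the following hold.*

**Balanced quota.** *If $\eta=0$ and $D$ is small, then*

$$c\sqrt D\le M(0)\le C\sqrt D\,\log^2(1/D).$$

**Slightly lower quota.** *If $-\eta_0\le\eta<0$ and $D$ is small, depending on $\eta$, then*

$$c\,|\eta|^{1-d}\le D^{-d/2}M(0)\le C\,|\eta|^{1-d}\log^2(1/|\eta|).$$

The classical way to start an invasion is to fill a supercritical ball [AW78, BT11]. Its radius is of order $\sqrt D/|\eta|$, so this takes a number of individuals of order $D^{d/2}|\eta|^{-d}$. Theorem 3.3 saves a full power of $|\eta|$, up to logarithms, and shows that no further power can be saved.

**Remark 3.1.** The constant $\kappa_d$ given by our proof is very small, and we have not tried to optimize it. Its best value, the need for convexity in Theorem 3.1, and the need for the logarithms remain open. Habitats where $\mu$ vanishes on a subdomain, as in the computations of [CL20], do not satisfy (H). For them we prove only the general lower bound of Proposition A.1.

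## Appendix A. Release versus energy: A general lower bound

For a control measured in $L^2$, the cost of a transition is classically bounded below by an energy barrier [FJ82]. The usual multiplier $\partial_ty$ is unbounded, so it gives no such bound in $L^1$. We replace $y$ by a function that follows it upward at bounded speed. This yields a monotone multiplier, in the spirit of [ZF68]. Hypothesis (H) is not needed here.

For $b>0$, put $f_b=\max\{f,-b\}$ and

$$E_b(z)=\int_\Omega\Big(\frac D2|\nabla z|^2-\int_0^{z}f_b(x,y)\,dy\Big)dx.$$

**Proposition A.1.** *Let $z_0\in C^1(\overline\Omega)$ with $z_0\ge y_0$. Let $f^+\ge0$ be a constant such that $f(x,y)\le f^+$ whenever $y\ge z_0(x)$. Given a successful release $u$ and $\kappa>0$, there is a uniformly bounded, pointwise nondecreasing path $z\in C([0,\infty);H^1(\Omega))$ such that $z(0)=z_0$, $\lim_{t\to\infty}z\ge p_D$, and*

$$E_b(z(t))-E_b(z_0)\le(b+f^+)\int_0^\infty\!\!\int_\Omega u+\kappa\qquad\text{for all }t\ge0.$$

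*Proof.* Let $k=b+f^+$ and $\tau>0$. Let $\sigma$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[\tau,\infty)$. Let $\Sigma\ge0$ be its primitive vanishing at $0$. For each $x$, solve

$$\partial_tz=kq,\qquad q=\sigma(y-z),\qquad z(0)=z_0.$$

Then $z$ is nondecreasing and bounded by $K=\max\{\sup y,\sup z_0\}$. It has the stated regularity because $y\in L^2_{\rm loc}([0,\infty);H^1)$. Its limit $z_\infty$ satisfies $\sigma(p_D-z_\infty)=0$, so $z_\infty\ge p_D$.

We have the identities

$$q\,\partial_ty=\partial_t\Sigma(y-z)+kq^2,\qquad \nabla q\cdot\nabla y=\sigma'|\nabla(y-z)|^2+\frac1{2k}\partial_t|\nabla z|^2.$$

We also have

$$kq^2-qf(x,y)\ge-q\big(f_b(x,z)+\|\mu\|_\infty\tau\big).$$

Indeed, if $y-z\ge\tau$, then $q=1$ and $k-f(x,y)\ge b\ge-f_b(x,z)$. If $0<y-z<\tau$, then $f(x,y)\le f(x,z)+\|\mu\|_\infty\tau$. Otherwise $q=0$.

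Multiply (2.1) by $kq$ and use $qu\le u$. This gives

$$k\int_\Omega u\ge\frac d{dt}\Big[k\int_\Omega\Sigma(y-z)+E_b(z)-\|\mu\|_\infty\tau\int_\Omega z\Big].$$

Integrate in time, note that $\Sigma(y_0-z_0)=0$, and choose $\tau$ with $\|\mu\|_\infty\tau K|\Omega|\le\kappa$. ∎

## Appendix B. Exactness of the ODE threshold

We prove Theorem 3.1 in five steps.

**Step 1: Normalization.** Put

$$v=\frac{y-r}{\theta-r}\ge0,\qquad\lambda=\frac{p-\theta}{\theta-r}.$$

Multiply time by $\nu(\theta-r)$ and space by $\sqrt{\nu(\theta-r)/D}$. We keep the names $\Omega$ and $u$ for the rescaled domain and release. Then $\partial_tv=\Delta v+g(v)+u$, and (3.1) becomes

$$\int_\Omega(v_0-1)+\int_0^\infty\!\!\int_\Omega u<0. \tag{B.1}$$

Let $\chi(v)$ equal $0$ on $[0,\frac12]$, $4v-2$ on $[\frac12,\frac34]$, and $1$ beyond. Let $\zeta(v)=\min\{v,|v-1|\}$. Where $y\ge\epsilon$, we have $g=\lambda(v-1)-(v-1)^2$. Where $y\le\epsilon$, we have $v\le\frac1{10}$, and (2.2) gives $g\le-v$. Hence

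$$g(v)\le\lambda\chi(v)(v-1)-\zeta(v)^2\qquad(v\ge0). \tag{B.2}$$

Since $r\le\theta/10$, the number $\lambda$ tends to zero uniformly as $\delta/\delta^*\to1$. It therefore suffices to treat $\lambda\le\lambda_d$, where $\lambda_d$ depends only on $d$.

**Step 2: The functional.** Set

$$e(v)=\int_0^v\Big(\frac\chi4-\frac3{32}\Big),\qquad\beta=\frac5{32}.$$

Then $e(0)=e(1)=0$ and $|e'|\le\frac14$. Moreover, $e''$ is the indicator function of $(\frac12,\frac34)$, and $e=\beta(v-1)$ for $v\ge\frac34$. For $s\in[0,1]$, define

$$H(v,s)=s(v-1)+s(1-s)e(v),\qquad a(s)=\frac{1+\beta(1-s)}{1+\beta(1-2s)}.$$

The function $a$ is increasing, with values in $[1,2]$. Direct computation gives

$$\tfrac34s\le H_v\le1,\qquad H\ge-s,\qquad (v-1)H_v=a(s)\,sH_s\ \text{ for }v\ge\tfrac34. \tag{B.3}$$

Let $s(t,x)$ solve

$$\partial_ts=\Delta s-\lambda\chi(v)a(s)s,\qquad\partial_{\boldsymbol n}s=0,\qquad s(0)=1.$$

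Then $e^{-2\lambda t}\le s\le1$. On bounded time intervals, $s\in W^{2,1}_k$ for all $k<\infty$. The price is $H_v(v,s)$: it starts at $1$ and is discounted where the population is present. We study

$$\Phi(t)=\int_\Omega H(v,s)+\frac1\lambda\int_\Omega\frac{|\nabla s|^2}s,\qquad\Phi(0)=\int_\Omega(v_0-1).$$

With $\mathcal T=\{\frac12<v<\frac34\}$, introduce

$$\mathcal L=\int_\Omega s\,\zeta(v)^2,\qquad\mathcal G=\int_{\mathcal T}s(1-s)|\nabla v|^2,\qquad\mathcal F=\int_{\mathcal T}|\nabla v||\nabla s|,$$

$$\mathcal J=\int_\Omega\Big(\frac{(\Delta s)^2}s+\frac{|\nabla s|^4}{s^3(1-s)^2}\Big).$$

The last quotient is taken to be zero where $s=1$. Since $\zeta\ge\frac14$ on $\mathcal T$, Hölder's inequality yields

$$\mathcal F\le\mathcal G^{1/2}\mathcal J^{1/4}\Big(\int_{\mathcal T}s\Big)^{1/4}\le2\,\mathcal G^{1/2}(\mathcal L\mathcal J)^{1/4}. \tag{B.4}$$

**Step 3: Evolution of the Fisher information.** We claim that

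$$\frac d{dt}\int_\Omega\frac{|\nabla s|^2}s\le-c_d\mathcal J+16\lambda\mathcal F. \tag{B.5}$$

The left side equals $-\int(2\Delta s/s-|\nabla s|^2/s^2)\,\partial_ts$.

We first treat the contribution of $\Delta s$, following [BE85] and [Wi12]. By density we may assume that $s$ is smooth. Bochner's formula shows that this contribution equals

$$-2\mathcal K+\int_{\partial\Omega}s\,\partial_{\boldsymbol n}|\nabla\log s|^2,\qquad\mathcal K=\int_\Omega s|\nabla^2\log s|^2.$$

The boundary term is nonpositive because $\Omega$ is convex and $\partial_{\boldsymbol n}s=0$. This is our only use of convexity.

Let $h=1-s+\kappa$ with $\kappa>0$. Integration by parts gives

$$\int\frac{|\nabla s|^4}{s^3}=-\int s\operatorname{div}\big(|\nabla\log s|^2\nabla\log s\big),\qquad\int\frac{|\nabla h|^4}{h^2}=\int\frac{\operatorname{div}(|\nabla h|^2\nabla h)}h.$$

For any $\phi$, we have $|\operatorname{div}(|\nabla\phi|^2\nabla\phi)|\le(2+\sqrt d)|\nabla\phi|^2|\nabla^2\phi|$. By the Cauchy–Schwarz inequality, and letting $\kappa\to0$,

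$$\int\frac{|\nabla s|^4}{s^3}\le(2+\sqrt d)^2\mathcal K,\qquad\int\frac{|\nabla s|^4}{(1-s)^2}\le(2+\sqrt d)^2\int|\nabla^2s|^2.$$

Since $\nabla^2s=s\nabla^2\log s+\nabla s\otimes\nabla s/s$, the first bound also gives $\int|\nabla^2s|^2/s\le C_d\mathcal K$. Finally, $s^{-3}(1-s)^{-2}\le4s^{-3}+8(1-s)^{-2}$. Hence $\mathcal J\le C_d\mathcal K$.

The contribution of the absorption term is

$$-\lambda\int\Big(\chi a\frac{|\nabla s|^2}s+2\chi a'|\nabla s|^2+2a\chi'\,\nabla v\cdot\nabla s\Big)\le16\lambda\mathcal F.$$

This proves (B.5).

**Step 4: Evolution of $\Phi$.** The chain rule and the boundary conditions give

$$\frac d{dt}\int H=\int H_vu+\int\big(H_vg-\lambda\chi asH_s\big)-\int\big(H_{vv}|\nabla v|^2+2H_{vs}\nabla v\cdot\nabla s+H_{ss}|\nabla s|^2\big).$$

The first term is at most $\int u$.

By (B.2) and (B.3), the second integrand is at most

$$-\tfrac34s\zeta^2+\lambda\chi\big[(v-1)H_v-asH_s\big].$$

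The last product vanishes outside $\mathcal T$. On $\mathcal T$ it is at most $2\lambda s\le32\lambda s\zeta^2$. For $\lambda\le1/128$, the second term is therefore at most $-\mathcal L/2$.

For the third term, put

$$m=H_s+1-\chi(v)=v-\chi(v)+(1-2s)e(v).$$

Both $m$ and $H_{ss}=-2e$ are Lipschitz in $v$ and vanish at $v=0$ and $v=1$. Thus $|m|+|H_{ss}|\le C\zeta$, with an absolute constant $C$. Since $\nabla m=(H_{vs}-\chi')\nabla v+H_{ss}\nabla s$, the third term, with its sign, equals

$$-\mathcal G+\int\big(2m\Delta s+H_{ss}|\nabla s|^2-2\chi'\nabla v\cdot\nabla s\big)\le-\mathcal G+C(\mathcal L\mathcal J)^{1/2}+8\mathcal F.$$

Now add (B.5) divided by $\lambda$. By (B.4), $24\mathcal F\le\mathcal G+576(\mathcal L\mathcal J)^{1/2}$. For $\lambda\le\lambda_d$ we obtain

$$\Phi'\le\int u-\frac{\mathcal L}2-\frac{c_d}\lambda\mathcal J+C(\mathcal L\mathcal J)^{1/2}\le\int u-\frac{\mathcal L}4-\mathcal J. \tag{B.6}$$

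**Step 5: Conclusion.** By (B.1) and (B.6), there is $c>0$ with $\Phi(t)\le-c$ for all $t$. By (B.3), $\Phi\ge-\int s\ge-|\Omega|$. Therefore $\int s\ge c$ at all times, and $\mathcal L+\mathcal J$ is integrable in time. So is $\int\chi s$, because $\frac d{dt}\int s\le-\lambda\int\chi s$.

Choose $t_n\to\infty$ along which these three quantities tend to zero. Since $\int|\nabla s|^4\le\mathcal J$, the functions $s(t_n)$ converge in $L^4$ to a positive constant. Since $v^2\le C(\zeta^2+\chi)$, we also have $\int sv^2\to0$ along $t_n$.

As $v$ is bounded, $v(t_n)\to0$ in $L^2$. By parabolic smoothing, $\sup v(t_n+1)<1$ for large $n$. Comparison with the ODE then gives $y\to r$ uniformly.

This proves the first assertion, and with it $M(y_0)\ge\int(\theta-y_0)$. If $y_0\le\theta$, the pulse $\theta+\kappa-y_0$ is successful for every $\kappa>0$. Equality follows from Lemma 2.1. ∎

## Appendix C. Perforated releases

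A hole in the population can close through curvature even when planar fronts retreat. This mechanism is classical, as is its treatment by front-like subsolutions [Ch92, LK93]. Our task is to pack holes so that very little population is needed between them.

In this appendix the coefficients are constant and satisfy (H). By scaling we take $\mu=\nu=D=1$, which multiplies $\eta$ by $\nu^2/\mu^3$. We fix $\tau\in(0,\tau_0]$ with $\eta\le\tau$, where $\tau_0\le1/100$ is small. By (2.3), $\delta\le0.2325$, so $p-\theta\ge\frac14$.

The constants $c,C,\tau_0$ depend on $f$ only through a positive lower bound for $\delta$. They are uniform when $|\eta|\le1/100$, because then $\delta\ge1/6$.

**Lemma C.1.** *There are $p_*\in(\theta,p)$, $h=C\log(1/\tau)\ge1$, and a nondecreasing Lipschitz function $Y$, equal to $r$ on $(-\infty,0]$ and to $p_*$ on $[h,\infty)$, such that, in the sense of distributions,*

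$$Y''+f(Y)\ge-aY',\qquad a=C\tau. \tag{C.1}$$

*If $\eta=-\tau$, one can require instead*

$$Y''+f(Y)\ge2a_*Y',\qquad a_*=c\tau. \tag{C.2}$$

*Proof.* Let $W(y)=-\int_r^yf$. Since $-f\ge(y-r)/4$ on $[r,\theta/2]$, we have $W\ge c(y-r)^2$ on $[r,\theta]$.

Define $p_*\in(\frac12,p)$ by $W(p_*)=\eta+\tau/4$. Then $p-p_*\ge\sqrt{\tau/2}$. For $y\in[\theta,p_*]$, integrating $f$ over the middle third of $[y,p_*]$ gives

$$W(y)-W(p_*)\ge c(p_*-y)(p-y).$$

Let $\xi$ equal $1$ below $\theta/2$ and $0$ above $\theta$, and be affine in between. In the two cases respectively, define $P\ge0$ on $[r,p_*]$ by

$$\tfrac12P^2=W-W(p_*)+2\tau\xi,\qquad\tfrac12P^2=W-W(p_*)-\frac\tau2\,\frac{p_*-y}{p_*-r}.$$

For small $\tau_0$, both choices satisfy

$$P^2\ge c\big((y-r)^2+\tau\big)\ \text{ on }[r,\theta],\qquad P^2\ge c(p_*-y)(p-y)\ \text{ on }[\theta,p_*].$$

Hence $\int_r^{p_*}dy/P\le C\log(1/\tau)$.

Solve $Y'=P(Y)$ with $Y(0)=r$ until $Y$ reaches $p_*$, and extend $Y$ by constants. The corner at $0$ is convex, the junction with $p_*$ is $C^1$, and $f(p_*)>0$. In between, $Y''+f(Y)$ equals $2\tau\xi'(Y)$ in the first case and $\tau/(2(p_*-r))$ in the second. We conclude because $P\ge c$ on the support of $\xi'$ and $P\le C$ everywhere. ∎

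**Closing a hole.** Let $d\ge2$, and suppose that $Y''+f(Y)\ge-aY'$ for some $a\ge0$. Let $Q$ be a cube with center $x_Q$ and half-side $l$. Take $L\ge\max\{2l,h\}$, put $R=(\sqrt d+1)L$, and assume $2aR\le1$. Set

$$y_Q(t,x)=Y\Big(\max\Big\{|x-x_Q|_\infty-l-at,\ \ |x-x_Q|-\sqrt dL+\frac t{2R}\Big\}\Big).$$

This is the maximum of $2d$ planar subsolutions and one radial function. The radial function is nonconstant only where $|x-x_Q|\le R$, and there

$$\frac{d-1}{|x-x_Q|}\ge a+\frac1{2R}.$$

It is thus a subsolution, the center being removable for a Lipschitz function when $d\ge2$. Hence $y_Q$ is a subsolution. It equals $r$ on $Q$ at time $0$, and it equals $p_*$ outside

$$K_Q=\{(t,x):\ 0\le t\le2R^2,\ \operatorname{dist}_\infty(x,Q)\le h+at\}.$$

Suppose that the sets $K_Q$ of a locally finite family are disjoint, and that a subsolution $\underline y$ equals $p_*$ near each of them. Then

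$$\underline y-\sum_Q(p_*-y_Q)\quad\text{is a subsolution}, \tag{C.3}$$

since locally it coincides with $\underline y$ or with one $y_Q$. Disjointness is needed only in space-time. A small hole may lie in the path of the flat side of a large one, provided that it closes first.

**Lemma C.2.** *Let $d\ge2$. There is a periodic set $S\subset\mathbb R^d$, of density at most $C\tau\log^3(1/\tau)$, such that the uncontrolled solution with datum $r+(p_*-r)\mathbf 1_S$ converges uniformly to $p$.*

*Proof.* By taking cylinders, it suffices to treat $d=2$, where $R\le3L$. We use the profile (C.1).

Choose powers of two $B$ and $\ell$ with $1/(144a)<B\le1/(72a)$ and $4h<\ell\le8h$. Let $L_j=B\,2^{-2^j}$ for $j\ge1$, and let $n$ be the last index with $L_n\ge4\ell$. Replace $L_{n+1}$ by $\max\{L_{n+1},\ell\}$. Then

$$\max\{L_j^2/B,\ell\}\le L_{j+1}\le L_j/4\quad(j\le n),\qquad L_{n+1}\le4\ell,\qquad2^n\le\log_2B.$$

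Tile the plane by squares of side $L_1$. In each square of side $L_j$ with $j\le n$, take as a hole the concentric square of side $L_j-2L_{j+1}$. Tile the remaining frame by squares of side $L_{j+1}$, and repeat. Let $S$ be the complement of all the holes. Its density is at most

$$\prod_{j=1}^n\frac{4L_{j+1}}{L_j}\le(\log_2B)^2\,\frac{16\ell}B\le C\tau\log^3(1/\tau).$$

For a hole of generation $j$, take $L=L_j$, so that $2aR\le1$. This hole lies at sup-distance at least $L_{j+1}$ from every other hole of generation at most $j$. It closes by time $18L_j^2$, and

$$2(h+18aL_j^2)<\frac\ell2+\frac{L_j^2}{2B}\le L_{j+1}.$$

The sets $K_Q$ are therefore disjoint. By (C.3) with $\underline y=p_*$, the solution is at least $p_*>\theta$ everywhere at time $18L_1^2$. It then converges to $p$. ∎

**Lemma C.3.** *Let $\omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain. Let $\Lambda\ge h$ be large, and suppose that $a\Lambda^2\le C_0$. There is a finite family of holes whose sets $K_Q$ are disjoint and contained in $[0,\infty)\times\Lambda\omega$, and whose complement in $\Lambda\omega$ has measure at most $C(\omega,C_0)\,h\Lambda^{d-1}\log\Lambda$.*

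*Proof.* For all $L\le\operatorname{diam}(\Lambda\omega)$ we have $2aR\le1$ and $h+2aR^2\le h'$, where $h'=Ch$. Take the maximal dyadic cubes in $\Lambda\omega$ of side $L\ge8h'$. Obtain the holes by moving their faces inward by $2h'$. Each $K_Q$ then stays strictly inside its dyadic cube.

A maximal cube of side $L$ lies within $CL$ of the boundary. There are thus at most $C(\Lambda/L)^{d-1}$ of them, and their frames have total measure at most $Ch\Lambda^{d-1}$. There are $O(\log\Lambda)$ sizes. The points not covered by these cubes lie within $Ch$ of the boundary. ∎

## Appendix D. Small-diffusion estimates for the minimal release

### Proof of Theorem 3.2

**Step 1: The target state.** We first check that $p_D\to p$ uniformly as $D\to0$. For small $\kappa>0$, choose smooth functions $z_\pm$ with zero normal derivative and $|z_\pm-(p\pm2\kappa)|\le\kappa$. For small $D$, the function $z_-$ is a subsolution. For some $c>0$ and every $K\ge0$, the function $z_++Ke^{-ct}$ is a supersolution. Hence $z_-\le p_D\le z_+$.

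**Step 2: Lower bounds.** Let

$$\eta_b(x)=\int_r^p\min\{b,-f(x,y)\}\,dy.$$

Apply Proposition A.1 with a smooth $z_0\ge r$ and $f^+=\gamma$. For small $D$ we have $\lim z\ge p_D>\theta$. On $[\theta,\infty)$, the primitive of $-f_b$ is smallest at $p$. Dropping the gradient of $z(t)$ and letting $t\to\infty$, we obtain

$$(b+\gamma)M(0)\ge-\int_\Omega\int_{z_0}^pf_b\,dy\,dx-\frac D2\int_\Omega|\nabla z_0|^2.$$

Let $D\to0$. Then let $z_0$ converge boundedly and a.e. to $r$ where $\eta_b>0$, and to $p$ elsewhere. This gives

$$\liminf_{D\to0}M(0)\ge\frac1{b+\gamma}\int_\Omega(\eta_b)_+. \tag{D.1}$$

For $b=\max\delta$ we have $\eta_b=\eta$, which proves (3.2).

For (3.4), we may assume $\gamma\le1$, and we take $b=\gamma^{2/3}$. On $[\epsilon,p]$,

$$-f=\nu(y-\mu/2\nu)^2-(\delta^*-\delta).$$

Together with (2.2), this shows that $-f\ge b$ on $[r,p]$ outside a set of length $C\sqrt b$. On that set, $-f\ge-b$. Hence $\eta_b\ge b(\theta-r-C\sqrt b)$, and (D.1) yields (3.4).

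**Step 3: Upper bound.** Let $\psi(x)$ be the continuous integrand in (3.3), and fix $\kappa>0$. Given $x_0\in\overline\Omega$, consider the equation on $\mathbb R^d$ with $D=1$ and coefficients frozen at $x_0$.

Two periodic pulses, of total mean at most $\psi(x_0)+\kappa$, drive the state $0$ above $p(x_0)-\kappa$ in some time $T=T(x_0)$. The first is a tiny uniform pulse, after which we wait until the solution is close to $r$. The second lifts the solution either just above $\theta$ or above the datum of Lemma C.2. In that lemma, we take $\tau$ equal to the normalized imbalance if this is small and positive, and $\tau$ arbitrarily small if $\eta(x_0)\le0$. Let $Z$ be the resulting solution, evaluated at $x/\sqrt D$.

Put $\kappa'=\kappa e^{-\|\mu\|_\infty T}/T$. Choose a neighborhood of $x_0$ on which $p$ and $\psi$ oscillate by at most $\kappa$, and on which

$$|f(x,y)-f(x_0,y)|\le\kappa'\qquad\text{for }0\le y\le\sup Z.$$

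Let $Q\subset\Omega$ be a cube in this neighborhood. Apply the rescaled pulses on $Q$, with any nonnegative pulses outside $Q$. Then $w=(Z-y)_+$ starts from zero, is not changed by the pulses, and satisfies

$$\partial_tw\le D\Delta w+\|\mu\|_\infty w+\kappa'\quad\text{in }Q.$$

Let $\varphi\ge0$ be smooth, zero on a given compact subset of the interior of $Q$, and equal to $\sup Z$ on $\partial Q$. By comparison,

$$w\le e^{\|\mu\|_\infty t}\big(\varphi+(\kappa'+D\|\Delta\varphi\|_\infty)t\big).$$

For small $D$, it follows that $y(T)\ge p-4\kappa$ on that compact subset.

By compactness, we can choose finitely many disjoint cubes of this kind whose compact subsets cover $\Omega$ up to measure $\kappa$. Delay the operations so that they all end at the same time. By periodicity, their total cost is at most $\int_\Omega\psi+C\kappa+o(1)$ as $D\to0$.

A final pulse $(p_D-y)_+$ ensures success, and by Step 1 it costs at most $C\kappa$. Letting $\kappa\to0$ proves (3.3). ∎

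### Proof of Theorem 3.3

We use the normalization of Appendix C. The domain becomes $\Omega_\Lambda=\Lambda\Omega$, with $\Lambda=\sqrt{\mu/D}$. A unit of normalized release corresponds to $(\mu/\nu)\Lambda^{-d}$ individuals. Since $M(0)=M(r)$, we start from $y_0=r$.

**Step 1: Lower bounds.** Apply Proposition A.1 with $z_0=r$, $b=\delta$ and $f^+=\frac14-\delta$. The potential $-\int_r^zf_b$ is nonnegative on $[r,\theta]$, at least $c$ on $[\theta/2,\theta]$, and at least $\eta$ on $[\theta,\infty)$.

With $\xi$ as in Lemma C.1, set $w=1-\xi(z)$ and $V=\int w^{d/(d-1)}$. Young's inequality, used as in [Mo87], gives

$$E_b(z)-E_b(r)\ge c\int|\nabla w|+c\,|\{0<w<1\}|-|\eta|V.$$

Suppose that $V\le|\Omega_\Lambda|/4$, with $|\Omega_\Lambda|\ge4$. If $w$ vanishes on at least half of $\Omega_\Lambda$, the scale-invariant Sobolev–Poincaré inequality gives $\int|\nabla w|\ge cV^{1-1/d}$. Otherwise,

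$$|\{0<w<1\}|\ge|\Omega_\Lambda|/4\ge V^{1-1/d}.$$

Along the path, $V$ varies continuously from $0$ towards $|\Omega_\Lambda|$. Since $b+f^+=\frac14$, we conclude that

$$M(r)\ge4\big(c_1V^{1-1/d}-|\eta|V\big)\qquad\text{for all }0<V\le|\Omega_\Lambda|/4.$$

If $\eta=0$, take $V=|\Omega_\Lambda|/4$. If $\eta<0$ and $\Lambda$ is large, take $V=(c_1/2|\eta|)^d$. This gives both lower bounds.

**Step 2: Upper bound for $\eta=0$.** Use (C.1) with $\tau=\Lambda^{-2}$, and Lemma C.3 with $\omega=\Omega$. By (C.3) with $\underline y=p_*$, the pulse that lifts the complement of the holes to $p_*$ is successful. Its cost is at most $C\Lambda^{d-1}\log^2\Lambda$.

**Step 3: Upper bound for $\eta<0$.** Use (C.2) with $\tau=|\eta|$. Set $R_0=(d-1)/a_*$ and $R_1=R_0+h$. For large $\Lambda$, the set

$$\Omega'=\{x\in\Omega_\Lambda:\operatorname{dist}(x,\partial\Omega_\Lambda)>R_1\}$$

is nonempty and connected. If $X(t)$ moves in $\Omega'$ with speed at most $a_*$, then $Y(R_1-|x-X(t)|)$ is a subsolution by (C.2).

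Let $\underline y$ be this subsolution for a fixed center $X$. It equals $p_*$ on the ball $B(X,R_0)$. Perforate that ball by Lemma C.3, with $a=0$. The subsolution (C.3) is then reached by a pulse of cost at most

$$ChR_0^{d-1}\log R_0\le C|\eta|^{1-d}\log^2(1/|\eta|).$$

Once the holes have closed, $y\ge\underline y$. The solution starting from $\underline y$ increases uniformly to a steady state $y_\infty$. Moving the center $X$ shows that $y_\infty\ge p_*$ on $\Omega'$.

For large $\Lambda$, the distance to the boundary is smooth within distance $R_1+h$ of the boundary, and its Laplacian there is bounded by $a_*$ in absolute value. Thus

$$Y\big(\operatorname{dist}(x,\partial\Omega_\Lambda)-R_1+a_*t\big)$$

is a subsolution with nonpositive outward normal derivative, and it starts below $y_\infty$. Hence $y_\infty\ge p_*>\theta$ everywhere. So $y_\infty=p$, and the pulse is successful. ∎
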